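# Adaptive Crawling with Cautious Users: A Short Proof of the Greedy Guarantee

Claude

*Autonomous unpublished manuscript*

***Abstract*—An attacker in an Online Social Network (OSN) can collect private data by befriending users one at a time. Li, Pan, Tong and Pan studied this attack when some users are cautious and accept only a sender with enough mutual friends. Their main theorem says that $l$ greedy requests earn at least a $1-e^{-l\lambda/k}$ fraction of the best expected benefit achievable with $k$ requests, where $\lambda$ is the smallest submodularity ratio of a realization. We give a short, self-contained proof under the same conditions: edges and random acceptances are independent, cautious users are pairwise non-adjacent, a user is worth strictly more as a friend than as a friend-of-friend, and the algorithm ranks users by direct gain alone. In the analysis, a cautious user is befriended for free as soon as its threshold is reached. This restores diminishing returns at the price of a single factor $\lambda$. The argument also avoids a step of the original proof that we show can fail.**

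***Index Terms*—Adaptive Crawling, Greedy Algorithm, Submodularity Ratio**

## I. Introduction

OSN users show much of their personal information to their friends, so a socialbot can gather data simply by sending friend requests. Each accepted request also uncovers part of the network and guides the next one. Li, Pan, Tong and Pan [1] added *cautious* users to this setting. Such a user accepts exactly when the number of mutual friends reaches a threshold. The resulting problem, Adaptive Crawling with Cautious Users (ACCU), lacks diminishing returns, since a request that is useless now may become valuable later. Nevertheless, Theorem 1 of [1] gives the greedy algorithm an approximation ratio of $1-e^{-\lambda}$, under the conditions listed in the abstract.

The proof in [1] first shows that concatenating the greedy and optimal policies gives the same benefit in either order. It then applies the submodularity ratio to all requests of the optimal policy at once, and compares each term with the next greedy gain. This comparison is the difficult point. The greedy choice is best only in expectation, while the optimal policy picks its users after seeing some of their edges.

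We instead apply the ratio to one request at a time. The expected gain of a request can rise for only one reason: its addressee is cautious and has just reached its threshold. If such users are befriended immediately, no available gain ever rises. The ratio then bounds the extra benefit, because the inequality defining it has only one nonzero term. Our contributions are as follows.

- We prove Theorem 1 of [1] under its original conditions, for all $k,l\ge1$. The inequality is strict whenever the optimum is positive. The proof needs no commutativity lemma, no ratio defined over policies, and no outside theorem.
- We give an instance on which the comparison step of [1] is false, even in expectation. The theorem stands, but that step has to be replaced.

**Related Works.** The recurrence that ends our proof goes back to Nemhauser, Wolsey and Fisher [2]. Das and Kempe [3] introduced the submodularity ratio and obtained $1-e^{-\lambda}$ for non-adaptive problems. Running the optimal policy after the greedy one is the method of Golovin and Krause [4]. For crawling without cautious users, diminishing returns was already used in [5].

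The closest general result is due to Fujii and Sakaue [6], and was extended in [7]. They prove a bound of the same form for a different ratio, defined by a minimum over policies. Theorem 4 of [6] bounds that ratio from below by the ratios of the realizations, provided that the items have independent states and the objective depends only on the states of selected items. This does not apply to ACCU as stated, because two users share the edge between them.

Grouping an element with those whose marginal value it raises appears in the supermodular-degree algorithms of Feige and Izsak [8] and Feldman and Izsak [9]. Here the grouping is used only in the analysis.

**Organization.** Section II sets out the model. Section III describes the algorithm and proves the guarantee. Section IV gives two examples, which the proof does not use, and Section V concludes.

## II. Problem Formulation

### A. Models

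**Network Model.** The finite user set $V$ is split into reckless users $V_R$ and cautious users $V_C$. Users $u,v$ are adjacent with probability $p_{uv}$, where $p_{uv}=0$ if $u=v$ or if both are cautious. The attacker starts without friends. Befriending a user reveals which of that user's edges are present.

**Friend Request Acceptance Models.** A reckless user $u$ is *willing* with probability $q_u$, and accepts if and only if it is willing. A cautious user $v$ has a threshold $\theta_v\ge1$. It is *locked* while fewer than $\theta_v$ of its neighbors are friends of the attacker, and *unlocked* afterwards. It accepts if and only if it is unlocked. The attacker always knows who is locked.

A *realization* $\phi$ specifies the edges and the willing users, and $\Phi$ denotes the random realization. All these random choices are independent, as is implicit in the gain formula of [1]. We write $\omega$ for the attacker's observations, and $\omega\subseteq\omega'$ if $\omega'$ extends $\omega$. Given $\omega$, the unobserved choices are still independent and have their original probabilities.

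**Benefit Model.** Each user has benefits $B_f(u)>B_{fof}(u)\ge0$. For a friend set $Z$, let $\bar Z$ consist of $Z$ and its neighbors. The attacker earns

$$b(Z)=\sum_{u\in Z}B_f(u)+\sum_{u\in\bar Z\setminus Z}B_{fof}(u).$$

Adding a new friend $u$ increases $b$ by at least $B_f(u)-B_{fof}(u)>0$.

### B. Problem Definition

A policy $\pi$ chooses each request from the observations made so far. Let $f(\pi,\phi)$ be the benefit of its final friend set, and let $f_{\rm avg}(\pi)=\mathbb E[f(\pi,\Phi)]$.

**Definition 1** (ACCU [1])**.** *Given $k\ge1$, find a policy $\pi_k^*$ that maximizes $f_{\rm avg}$ among policies sending at most $k$ requests.*

We allow repeated requests, which only enlarges the class of competing policies. A reckless user repeats its answer, and a cautious user applies its rule again. Randomized policies are mixtures of deterministic ones, so we consider only the latter.

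For $S\subseteq V$, let $f(S,\phi)$ be the benefit of sending requests to all of $S$, reckless users first. If $Z$ is a friend set reachable under $\phi$, then $f(Z,\phi)=b(Z)$. Put $\rho_T(S)=f(S\cup T,\phi)-f(S,\phi)\ge0$.

**Definition 2** (Adaptive Submodular Ratio [1])**.** *The ratio $\lambda$ is the largest number in $[0,1]$ such that, for every possible realization and all $S,T\subseteq V$,*

$$\lambda\,\rho_T(S)\le\sum_{u\in T\setminus S}\rho_{\{u\}}(S).\tag{1}$$

## III. The Greedy Algorithm and Its Guarantee

### A. The Greedy Algorithm

The *score* $\Delta(u|\omega)$ is the expected gain from a request to $u$, given observations $\omega$ with friend set $Z$. By independence, $\Delta(u|\omega)=a(u|\omega)\,D(u|\omega)$, where

$$D(u|\omega)=B_f(u)-\mathbf 1[u\in\bar Z]\,B_{fof}(u)+\sum_{v\notin\bar Z}p_{uv}B_{fof}(v)>0$$

and $a(u|\omega)$ is the probability that the request makes a new friend. Thus $a$ equals $q_u$ for a reckless user not yet asked, $1$ for an unlocked cautious non-friend, and $0$ otherwise.

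As observations accumulate, $\bar Z$ grows, so $D$ cannot increase. The factor $a$ increases only when a user becomes unlocked. This gives the following fact.

**Observation 1.** *If $\omega\subseteq\omega'$, then $\Delta(u|\omega')\le\Delta(u|\omega)$, unless $u$ is locked at $\omega$ and is an unlocked non-friend at $\omega'$.*

The greedy algorithm repeatedly asks a user of largest score among those not yet asked, and idles if none remain. Ties are broken by any fixed rule. This is Algorithm 1 of [1] with indirect weight $w_I=0$. We write $\pi_i^g$ for its first $i$ steps.

Each step attains the largest score in all of $V$. Indeed, while that maximum is positive, the chosen user is not locked, so its score is zero ever after. Once the maximum is zero, $a$ vanishes everywhere, no request succeeds again, and all scores stay zero. Hence, if $\omega$ denotes the observations of $\pi_i^g$,

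$$f_{\rm avg}(\pi_{i+1}^g)-f_{\rm avg}(\pi_i^g)=\mathbb E\Big[\max_{u\in V}\Delta(u|\omega)\Big].\tag{2}$$

### B. Theoretical Guarantee

We first check that the ratio is positive, as was also observed in [1].

**Lemma 1.** $\lambda>0$.

*Proof.* There are finitely many inequalities (1), so it suffices to show that the right side is positive whenever $\rho_T(S)>0$. If $T\setminus S$ contains a willing reckless user $u$, then $\rho_{\{u\}}(S)>0$. Otherwise $S$ and $S\cup T$ yield the same reckless friends. The gain must then come from a cautious $u\in T\setminus S$ that $S$ already unlocks, and again $\rho_{\{u\}}(S)>0$. □

The next lemma is the core of the proof.

**Lemma 2.** *For every $i\ge0$ and every policy $\pi$ sending at most $k$ requests,*

$$\lambda\big(f_{\rm avg}(\pi)-f_{\rm avg}(\pi_i^g)\big)\le k\big(f_{\rm avg}(\pi_{i+1}^g)-f_{\rm avg}(\pi_i^g)\big).$$

*Proof.* Condition on the observations $\omega$ of $\pi_i^g$. Let $A$ be its friend set and let $g=\max_u\Delta(u|\omega)$. Ignoring the budget, continue the attack for $k$ rounds. Round $t$ has two steps:

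1. Ask the $t$-th user that $\pi$ asks when run from scratch on the same realization. (The round is empty if $\pi$ has stopped.)
2. Befriend every cautious user that this request has just unlocked.

Having more friends never turns an acceptance into a refusal. By induction, after $t$ rounds we therefore have every friend and every observation that $\pi$ has after $t$ requests. So the user asked in step 1 is determined by what we have already seen, and our final benefit is at least $f(\pi,\Phi)$.

*Step 1 gains at most $g$ in expectation.* Let $\omega'$ be our observations at the start of a round, and let $u$ be the user asked. Everyone unlocked since $\omega$ was befriended in an earlier step 2, and step 2 itself unlocks nobody because cautious users are non-adjacent. Observation 1 thus gives $\Delta(u|\omega')\le\Delta(u|\omega)\le g$.

*Step 1 gains at least $\lambda$ times as much as the whole round.* If $u$ does not become a new friend, both gains are zero. Otherwise, let $Z$ be the friend set before the round and let $U$ be the set befriended in step 2. Apply (1) with $S=Z$ and $T=Z\cup\{u\}\cup U$. Each $v\in U$ is locked at $Z$, so $\rho_{\{v\}}(Z)=0$. What remains is

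$$\lambda\big(b(Z\cup\{u\}\cup U)-b(Z)\big)\le b(Z\cup\{u\})-b(Z).$$

Summing over the $k$ rounds gives $\lambda\,\mathbb E[f(\pi,\Phi)-b(A)\mid\omega]\le kg$. Average over $\omega$ and use (2). □

**Theorem 1.** *In the model of Section II, in which $B_f(u)>B_{fof}(u)$ for all $u$, the greedy algorithm ($w_I=0$) satisfies*

$$f_{\rm avg}(\pi_l^g)\ge\big(1-e^{-l\lambda/k}\big)f_{\rm avg}(\pi_k^*)\qquad\text{for all }k,l\ge1.$$

*The inequality is strict if $f_{\rm avg}(\pi_k^*)>0$. For $l=k$, the approximation ratio is $1-e^{-\lambda}$.*

*Proof.* Let $\delta_i=f_{\rm avg}(\pi_k^*)-f_{\rm avg}(\pi_i^g)$. Lemma 2 reads $\delta_{i+1}\le(1-\lambda/k)\delta_i$. Since $\lambda\le1\le k$, we get $\delta_l\le(1-\lambda/k)^lf_{\rm avg}(\pi_k^*)$. Finally, $(1-\lambda/k)^l<e^{-l\lambda/k}$ by Lemma 1. □

If the optimum is zero, both sides are zero, so the proviso on strictness is necessary.

## IV. Two Examples

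### A. The Comparison Step in the Original Proof

Let $Q^*$ and $Q_l$ be the sets of users asked by $\pi_k^*$ and $\pi_l^g$. The passage from (9) to (10) in [1] amounts to

$$\mathbb E\Big[\sum_{u\in Q^*\setminus Q_l}\rho_{\{u\}}(Q_l)\Big]\le k\big(f_{\rm avg}(\pi_{l+1}^g)-f_{\rm avg}(\pi_l^g)\big).\tag{3}$$

This can fail for an optimal policy. Take reckless users $v,u_1,\dots,u_n$ who always accept, and one cautious user $z$ with $\theta_z=1$. The edge $vz$ is certain, each edge $vu_j$ has probability $1/2$, and there are no other edges. Set $B_f(v)=3$, $B_f(u_j)=2$, $B_f(z)=10$ and $B_{fof}(v)=2$, with all other friend-of-friend benefits zero. Let $k=6$ and $l=0$.

The initial scores are $3$ for $v$ and for each $u_j$, and $0$ for $z$. So the right side of (3) is $18$.

Consider the policy that asks $v$, then $z$, then four of the $u_j$, preferring neighbors of $v$. It always earns $21$. This is optimal, since six friends including $z$ must include $v$, and six friends excluding $z$ are worth at most $14$. A neighbor $u_j$ of $v$ has $\rho_{\{u_j\}}(\emptyset)=4$. Hence the left side of (3) tends to $3+0+4\cdot4=19$ as $n\to\infty$.

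The sum in (3) credits each $u_j$ with an edge that the policy saw before choosing it. Lemma 2 avoids this by measuring each gain at the moment the request is sent.

### B. The Role of Independence

A standard kind of example shows that independence must be read as part of the model in [1]. Take no edges and no cautious users, so that $\lambda=1$. Among $2^m$ users of benefit $1$, exactly one, chosen uniformly, is willing. The answers of $m$ further users, each of benefit $\varepsilon<2^{-m}$, spell out its index in binary.

With $k=m+1$, the optimum is at least $1$. The greedy algorithm asks only users of benefit $1$ until one accepts, so it earns at most $(2m+1)2^{-m}$ in expectation. Its ratio therefore tends to zero.

## V. Conclusion

In ACCU, diminishing returns fails only when a cautious user becomes unlocked. Charging each such user to the request that unlocks it costs one factor of $\lambda$, and the classical greedy recurrence then gives the full guarantee of [1]. Like the original theorem, the result concerns the case $w_I=0$. It makes no claim about the variant that also rewards indirect gains.

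## References

[1] X. Li, T. Pan, G. Tong, and K. Pan, "Adaptive crawling with cautious users," in *Proc. IEEE ICDCS*, 2019.

[2] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, pp. 265–294, 1978.

[3] A. Das and D. Kempe, "Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection," in *Proc. ICML*, 2011. arXiv:1102.3975.

[4] D. Golovin and A. Krause, "Adaptive submodularity: Theory and applications in active learning and stochastic optimization," *Journal of Artificial Intelligence Research*, vol. 42, pp. 427–486, 2011.

[5] X. Li, J. D. Smith, and M. T. Thai, "Adaptive reconnaissance attacks with near-optimal parallel batching," in *Proc. IEEE ICDCS*, 2017, pp. 699–709.

[6] K. Fujii and S. Sakaue, "Beyond adaptive submodularity: Approximation guarantees of greedy policy with adaptive submodularity ratio," in *Proc. ICML*, 2019. arXiv:1904.10748.

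[7] S. Weitzman and S. Sabato, "Adaptive combinatorial maximization: Beyond approximate greedy policies," in *Proc. ALT*, 2024. arXiv:2404.01930.

[8] U. Feige and R. Izsak, "Welfare maximization and the supermodular degree," in *Proc. ITCS*, 2013.

[9] M. Feldman and R. Izsak, "Constrained monotone function maximization and the supermodular degree," arXiv:1407.6328, 2014.
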